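# Propositional Λ-PDR, Clause by Clause: Short Proofs and an Additive Bound on the Number of Frames

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feldman, Sagiv, Shoham and Wilcox introduced Λ-PDR, a variant of property-directed reachability for propositional systems that learns every admissible lemma. They proved that its frames interleave with the Kleene iterates of the best abstract transformer in a domain taken from Bshouty's monotone theory. For a fixed backward bound $k$, they also bounded the frame in which the algorithm converges or fails by a product of DNF sizes, with one factor for each cube of the $k$-backward reachable states.

This paper gives short, self-contained proofs of both results in their full generality. The first follows by inspecting a single clause. The second follows from a pigeonhole argument on the frames themselves, which needs neither the first result nor any abstract transition system. This argument also replaces the product by a sum. We exhibit systems on which the sum is asymptotically tight and the product is exponential in the number of cubes.

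## 1 Introduction

Property-directed reachability (PDR) [Bradley 2011; Eén et al. 2011] searches for an inductive invariant by learning clauses, called lemmas, that block states leading to an error. The lemmas form a sequence of overapproximations, called frames. To explain how much the frames must overapproximate, Feldman et al. [2022] defined Λ-PDR, which learns all the lemmas available in each step. Their central result is that Λ-PDR performs abstract interpretation [Cousot and Cousot 1977] in a domain defined by the monotone theory [Bshouty 1995]. Their main quantitative theorem bounds its number of frames.

The original development is layered. It first establishes disjunctive and conjunctive forms for the monotone operators, and uses them to identify the frames with Kleene iterates. It then expresses the iterates as reachability in a *hypertransition system*, whose executions are trees. Finally, it bounds the height of these trees.

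We show that both results can be read directly from the clauses that the algorithm keeps. Our results hold for every propositional transition system and every fixed backward bound $k$:

1. We prove the characterization of Λ-PDR as abstract interpretation [Feldman et al. 2022, Thm. 4.9, Cor. 4.10, Thm. 5.6]. The only fact needed about the monotone theory is a lemma whose proof is one chain of equivalences (§4).

2. We prove that Λ-PDR converges or fails by frame $1+\sum_j d_j$. Here $d_j$ is the DNF size of the monotonized transition relation associated with the $j$th cube of the backward reachable states. The known bound is $1+\prod_j(d_j+e_j)$, where $e_j$ is a similar size for the initial states. Our proof takes two paragraphs, is independent of item 1, and implies both of the original convergence theorems [Feldman et al. 2022, Thms. 6.2 and 7.2] (§5).

3. For every positive number of cubes, we give a family of systems on which the additive bound is asymptotically tight (§6).

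As in the original work, the bounds count frames of Λ-PDR. They do not bound its running time or the number of frames of standard PDR.

## 2 Overview

### 2.1 Λ-PDR, the Lemmas

Let $B$ be the set of states that can reach a bad state in at most $k$ steps. Call a clause a *candidate* if it is false in some state of $B$. The frame $\mathcal F_{i+1}$ is the conjunction of the candidates that hold in $\mathcal F_i$ and in its successors. From $\mathcal F_1$ onwards, therefore, the algorithm only discards clauses, in the manner of Houdini [Flanagan and Leino 2001].

Our running example is a *relay* with parameters $m,r\ge1$. Let $N=mr$, split $\{1,\dots,N\}$ into $m$ blocks of size $r$, and let $\beta(i)$ be the number of the block containing $i$. The variables are $p_1,\dots,p_m,q_1,\dots,q_N$. We name the following states:

| State | Variables that are true |
|---|---|
| $s_0$, the only initial state | none |
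| $s_i$, for $1\le i\le N$ | $p_{\beta(i)}$ and $q_i$ |
| $b_j$, for $1\le j\le m$, the bad states | $p_j$ |

The transitions are $s_0\to s_1\to\dots\to s_N$, together with a reset from every state to $s_0$. No transition enters a bad state, so $B=\{b_1,\dots,b_m\}$ for every $k$. For $1\le l\le N$, the clause

$$g_l=\neg p_{\beta(l)}\vee\bigvee_{h\ne l}q_h \tag{1}$$

is a candidate, because it is false in $b_{\beta(l)}$. The algorithm keeps it until the transition into $s_l$ refutes it.

### 2.2 Abstraction from a Single Clause

When can a lemma that blocks a state $b$ also exclude a state $x$? Among the clauses that are false in both states there is a weakest one, so only that clause needs to be tested. Written out, the test says that $x$ lies outside Bshouty's $b$-monotonization. This gives the whole connection to the monotone theory.

### 2.3 Convergence from Lost Lemmas

The candidates may be exponentially many, so counting them gives a poor bound. Instead, whenever a frame loses a lemma, we charge that frame to a DNF term that covers the refuting transition. The term comes from the monotonized transition relation of just *one* cube of $B$, chosen so that the lost lemma blocks a state in it.

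No term can be charged twice, since otherwise the later lemma would already have been refuted at the earlier frame. The cubes are thus accounted for separately, and their contributions add up. In the relay, this gives a bound of at most $m(r+1)+1$, whereas the product exceeds $2^m$.

**Outline.** §3 fixes definitions. §4 and §5 contain the two proofs, and can be read in either order. §6 analyzes the relay. §7 discusses earlier work, and §8 concludes.

## 3 Preliminaries

***States, cubes, and clauses.*** Fix a finite set of Boolean variables, and let $\mathit{Lit}$ be the set of their literals. A *clause* is a set of literals, read as a disjunction. A *cube*, or *term*, is a consistent set of literals, read as a conjunction. A *state* is a cube that mentions every variable. Thus a state $x$ satisfies a cube $d$ iff $d\subseteq x$, and satisfies a clause $c$ iff $c\cap x\neq\emptyset$.

The *reflection* $\bar d$ of a cube $d$ negates all its literals. We identify a formula with its set of satisfying states, and write $S\models c$ when all states of $S$ satisfy $c$. The least number of terms in a DNF for $\varphi$ is denoted $|\varphi|_{\rm dnf}$.

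***Transition systems.*** Fix a system $(\mathit{Init},\delta,\mathit{Bad})$, where $\mathit{Init}$ and $\mathit{Bad}$ are sets of states and $\delta$ is a relation on states. As a formula, $\delta$ uses primed variables for the post-state. We write $\delta(S)$ for the successors of $S$, and $\underline\delta(S)=S\cup\delta(S)$. An *inductive invariant* is a set that contains $\mathit{Init}$, is closed under $\delta$, and avoids $\mathit{Bad}$. Fix $k$, and let $B$ be the set of states that can reach $\mathit{Bad}$ in at most $k$ steps.

***The monotone theory.*** For a cube $b$ and states $v,x$, the order $v\le_b x$ means that wherever $v$ and $x$ differ, the literal of $v$ belongs to $b$. In set notation this is simply $v\subseteq x\cup b$. The *$b$-monotonization* and the *monotone hull* of $S$ are

$$\mathcal M_b(S)=\{x\mid v\subseteq x\cup b\text{ for some }v\in S\},\qquad \mathrm{MHull}_B(S)=\bigcap_{b\in B}\mathcal M_b(S).$$

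The *monotone span* $\mathrm{MSpan}(B)$ is the family of all sets of the form $\mathrm{MHull}_B(S)$.

***The algorithm.*** A *candidate* is a clause that is false in, that is, disjoint from, some state of $B$. Define

$$\alpha(S)=\bigwedge\{c\mid c\text{ is a candidate and }S\models c\}.$$

Clearly $\alpha$ is monotone and $S\subseteq\alpha(S)$. The frames of Λ-PDR [Feldman et al. 2022, Alg. 2] are, by definition,

$$\mathcal F_0=\mathit{Init},\qquad \mathcal F_{i+1}=\alpha(\underline\delta(\mathcal F_i)). \tag{2}$$

In particular, $\mathcal F_i\cup\delta(\mathcal F_i)\subseteq\mathcal F_{i+1}$.

The algorithm *fails in frame $i$* if $\delta(\mathcal F_i)$ meets $B$, in which case a new run with a larger $k$ is needed. Otherwise, it *converges in frame $i$* if $\mathcal F_{i+1}=\mathcal F_i$. If $\mathit{Init}$ meets $B$, it immediately reports that the system is unsafe, which we count as failure in frame 0. We let (2) define $\mathcal F_i$ for all $i$, so a run computes a prefix of this sequence.

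## 4 Abstract Interpretation via Candidate Clauses

In this section we identify $\alpha$ with the monotone hull, and the frames with Kleene iterations. The best abstract transformer for the abstraction $\alpha$ is $\varphi\mapsto\alpha(\mathit{Init}\cup\delta(\varphi))$. Its Kleene iterates are

$$\mathcal A_0=\alpha(\mathit{Init}),\qquad \mathcal A_{i+1}=\alpha(\mathit{Init}\cup\delta(\mathcal A_i)).$$

**Theorem 4.1** (Feldman et al. [2022]). *For every propositional transition system and every $k$:*

1. *$\mathcal F_{i+1}=\mathrm{MHull}_B(\underline\delta(\mathcal F_i))$ for all $i\ge0$.*
2. *$\mathrm{MSpan}(B)$ consists of the conjunctions of candidates, and is a complete lattice under inclusion. The abstraction $\alpha=\mathrm{MHull}_B$ and the identity form a Galois connection: for every set of states $S$ and every $\varphi\in\mathrm{MSpan}(B)$,*
$$\alpha(S)\subseteq\varphi\iff S\subseteq\varphi. \tag{3}$$
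3. *$\mathcal A_i\subseteq\mathcal F_{i+1}\subseteq\mathcal A_{i+1}$ for all $i\ge0$. If $\mathit{Init}\in\mathrm{MSpan}(B)$, then $\mathcal F_i=\mathcal A_i$ for all $i\ge0$.*

The monotone theory enters only through the following lemma.

**Lemma 4.2.** *$\alpha(S)=\mathrm{MHull}_B(S)$ for every set of states $S$.*

*Proof.* The clauses that are false in both states $x$ and $b$ are the subsets of the clause $\mathit{Lit}\setminus(x\cup b)$, and each of them implies that clause. Hence

$$
\begin{aligned}
x\notin\alpha(S)
&\iff \exists b\in B.\ \ S\models \mathit{Lit}\setminus(x\cup b)\\
&\iff \exists b\in B.\ \ \forall v\in S.\ \ v\not\subseteq x\cup b\\
&\iff x\notin\mathrm{MHull}_B(S). \qquad\square
\end{aligned}
$$

*Proof of Theorem 4.1.* Part 1 is Lemma 4.2 applied to (2).

For part 2, let $\varphi$ be a conjunction of candidates. If $S\subseteq\varphi$, then every conjunct of $\varphi$ is a conjunct of $\alpha(S)$. Together with $S\subseteq\alpha(S)$, this gives (3) for $\varphi$. Taking $S=\varphi$ yields $\alpha(\varphi)=\varphi$. So the conjunctions of candidates are exactly the image of $\alpha$, which is $\mathrm{MSpan}(B)$ by Lemma 4.2. They are closed under arbitrary intersections, and hence form a complete lattice.

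For part 3, the iterates $\mathcal A_i$ increase, by monotonicity and induction. Therefore

$$\mathit{Init}\cup\delta(\mathcal A_i)\subseteq\underline\delta(\mathcal A_i)\subseteq\mathcal A_{i+1},$$

and applying $\alpha$ gives $\mathcal A_{i+1}=\alpha(\underline\delta(\mathcal A_i))$. Both sequences thus iterate the same monotone map $\alpha\circ\underline\delta$. Applying it $i$ times to $\mathcal F_0\subseteq\mathcal A_0\subseteq\mathcal F_1$ gives $\mathcal F_i\subseteq\mathcal A_i\subseteq\mathcal F_{i+1}$ for all $i$. If $\mathit{Init}\in\mathrm{MSpan}(B)$, the two sequences start from the same set. $\square$

The consequences drawn in the original paper follow at once.

**Corollary 4.3.**

1. *If $\mathcal A_{s+1}=\mathcal A_s$, then Λ-PDR converges or fails by frame $s+1$.*
2. *Let $G_0,G_1,\dots$ be a finite or infinite sequence with $\mathit{Init}\subseteq G_0$ and $\underline\delta(G_i)\subseteq G_{i+1}\in\mathrm{MSpan}(B)$. Then $\mathcal F_i\subseteq G_i$ throughout.*
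3. *If $\mathrm{MSpan}(B)$ contains an inductive invariant $I$, then Λ-PDR converges to an inductive invariant.*

*Proof.* For part 1, $\mathcal F_{s+2}\subseteq\mathcal A_{s+2}=\mathcal A_s\subseteq\mathcal F_{s+1}$. Part 2 follows from (3) by induction. For part 3, take $G_i=I$. All frames and their successors then lie in $I$, which avoids $B$, so the run never fails. The frames stabilize because there are finitely many states. Their limit contains $\mathit{Init}$, is closed under $\delta$, and lies in $I$. $\square$

Part 2 applies to the frames of standard PDR whenever all its lemmas block states of $B$. This is the sense in which PDR overapproximates at least as much as Λ-PDR.

## 5 Convergence Bounds via Lost Lemmas

In this section we bound the number of frames, using only the definitions of §3.

Fix any representation $B=b_1\vee\dots\vee b_m$ by cubes, and let $a=b_1\cap\dots\cap b_m$ be the cube of their common literals. (If $m=0$, there are no candidates and $a$ is never used.) Following Feldman et al. [2022], monotonize the transition relation once for each cube:

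$$T_j=\mathcal M_{\bar a\wedge b_j'}(\delta),\qquad d_j=|T_j|_{\rm dnf}.$$

Note that $\delta\subseteq T_j$. For states $u$ and $x$, the literals of $x\setminus u$ are the negations of those of $u\setminus x$. So $u\subseteq x\cup\bar a$ is equivalent to $x\subseteq u\cup a$, and the definition of $T_j$ reads

$$(x,y)\in T_j\iff \exists (u,v)\in\delta.\ \ x\subseteq u\cup a\ \text{ and }\ v\subseteq y\cup b_j. \tag{4}$$

**Theorem 5.1.** *For every propositional transition system, every $k$, and every representation $B=b_1\vee\dots\vee b_m$ by cubes, Λ-PDR converges or fails in a frame of index at most*

$$1+\sum_{j=1}^m d_j .$$

*Proof.* Fix a smallest DNF for each $T_j$. Every candidate is disjoint from a state of $B$, hence from some $b_j$, and hence from $a$. Consider an index $i\ge1$ with $\mathcal F_{i+1}\ne\mathcal F_i$. Since $\mathcal F_i\subsetneq\mathcal F_{i+1}$, some candidate $c_i$ is a conjunct of $\mathcal F_i$ but not of $\mathcal F_{i+1}$. By (2), there is a transition $(x_i,y_i)\in\delta$ with $x_i\in\mathcal F_i$ and $c_i\cap y_i=\emptyset$. Choose $j$ with $c_i\cap b_j=\emptyset$, and a term $t$ of $T_j$ that $(x_i,y_i)$ satisfies. Label the index $i$ with $(j,t)$.

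Suppose that two indices $1\le h<i$ receive the same label $(j,t)$. A term constrains the pre-state and the post-state separately, so $(x_h,y_i)$ also satisfies $t$. By (4), there is a transition $(u,v)\in\delta$ with

$$x_h\subseteq u\cup a,\qquad v\subseteq y_i\cup b_j .$$

Every conjunct of $\mathcal F_h$ meets $x_h$ and is disjoint from $a$, so it meets $u$. Thus $u\in\mathcal F_h$, and $v\in\mathcal F_{h+1}\subseteq\mathcal F_i$. But $c_i$ is disjoint from both $y_i$ and $b_j$, so $v$ falsifies this conjunct of $\mathcal F_i$, a contradiction. The labels are therefore distinct. There are only $\sum_j d_j$ labels, so some index $1\le i\le1+\sum_jd_j$ has $\mathcal F_{i+1}=\mathcal F_i$. $\square$

**Corollary 5.2** (Feldman et al. [2022], Thms. 6.2 and 7.2). *If $B$ is a single cube $b$, then Λ-PDR converges or fails by frame $|\mathcal M_{\bar b\wedge b'}(\delta)|_{\rm dnf}+1$. In general, it does so by frame*

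$$1+\prod_{j=1}^m(d_j+e_j),\qquad\text{where } e_j=|\mathcal M_{b_j}(\mathit{Init})|_{\rm dnf}.$$

*Proof.* The first claim is Theorem 5.1 with $m=1$. For the second, if every $e_j\ge1$, then

$$\prod_j(d_j+e_j)\ge\prod_j(d_j+1)\ge1+\sum_jd_j,$$

and Theorem 5.1 applies. If some $e_j=0$, then $\mathit{Init}=\emptyset$ and $B\neq\emptyset$. The empty clause is then a candidate, and $\mathcal F_1=\mathcal F_0=\emptyset$. $\square$

*Remark 5.3.* The proof of Theorem 5.1 skips index 0 only because $\mathit{Init}$ need not be a conjunction of candidates. The Kleene iterates obey the same recurrence (§4) and start from such a conjunction. The same proof therefore gives $\mathcal A_{i+1}=\mathcal A_i$ for some $i\le\sum_jd_j$.

## 6 Between the Sum and the Product

The relay shows that the contributions of different cubes can really add up, and that multiplying them can lose an exponential factor.

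**Proposition 6.1.** *On the relay of §2.1, with $B=b_1\vee\dots\vee b_m$ and any $k$, Λ-PDR never fails and does not converge before frame $mr$. The bound of Theorem 5.1 is at most $m(r+1)+1$, whereas the product bound exceeds $2^m$.*

For each fixed $m$, the ratio of the additive bound to the actual index of convergence thus tends to 1 as $r$ grows.

*Proof.* The run never fails, because $s_0\notin B$ and no transition enters $B$.

Among $s_0,\dots,s_N$, only $s_l$ falsifies the candidate $g_l$ of (1). We claim that $\mathcal F_i\models g_l$ whenever $l>i$. This holds for $i=0$. If it holds for $i$, then $\mathcal F_i$ contains no $s_l$ with $l>i$, so every state of $\delta(\mathcal F_i)$ is some $s_h$ with $h\le i+1$. For $l>i+1$ we get $\underline\delta(\mathcal F_i)\models g_l$, and hence $\mathcal F_{i+1}\models g_l$. This proves the claim. Since $s_{i+1}$ is reachable in $i+1$ steps, $s_{i+1}\in\mathcal F_{i+1}\setminus\mathcal F_i$ for all $i<N=mr$.

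It remains to estimate the two bounds. By definition, each transition $(u,v)$ contributes to $T_j$ the single term $(u\setminus\bar a)\wedge(v\setminus b_j)'$. Since $s_0\setminus b_j=\{\neg p_j\}$, the resets together contribute exactly $\neg p_j'$. This term subsumes the contribution of each transition into an $s_i$ with $\beta(i)\ne j$. Only $r$ transitions remain, so $d_j\le r+1$. On the other hand, $d_j\ge1$ and $e_j\ge1$, so each of the $m$ factors of the product is at least 2. $\square$

*Remark 6.2.* The counter example that follows Theorem 7.2 of Feldman et al. [2022] has about $n-r$ cubes, in their notation, with an estimate of $O(r2^{n-r})$ terms for each. The overall bound stated there, $O(r(n-r)2^{n-r})$, is the sum of these estimates rather than their product. Given those estimates, it follows from Theorem 5.1.

## 7 Related Work

***The original analysis of Λ-PDR.*** The algorithm, the abstract domain, the relations $T_j$, and the statements of §4 and Corollary 5.2 come from Feldman et al. [2022]. Two ingredients of our proofs also appear there. The clause in Lemma 4.2 is the negation of their Hamming interval, which they use in one direction of their Theorem 4.9. The exchange of endpoints between two transitions that satisfy the same term underlies their diameter bound.

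Our §4 streamlines their argument. Testing the weakest clause proves both directions at once, so the preparatory lemmas on monotonization are not needed, and the closure properties of the hull need no separate proofs.

Our §5 takes a different route. Their proof of the general bound uses:

- the disjunctive and conjunctive forms of monotonization, and the decomposition of the hull by cubes;
- the comparison of frames with Kleene iterates;
- two hypertransition systems, each shown to reproduce the iterates;
- a shortening argument for execution trees;
- the expansion of a conjunction of $m$ DNFs into one DNF.

The proof of Theorem 5.1 uses none of these, and the last is the source of the product. We do not reprove their description of the iterates by hypertransition systems, or their comparison with interpolation.

***The monotone theory.*** Bshouty [1995] introduced monotonization and characterized the functions with a given monotone basis by their CNF representations. Khardon and Roth [1996] used the conjunction of monotonizations as a least upper bound relative to a basis, which is essentially part 2 of Theorem 4.1. Feldman and Shoham [2022] implement the abstract iterations with a number of SAT calls polynomial in the quantity from the original frame bound. We are not aware of an earlier additive bound.

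***Lattice-theoretic views.*** That an intersection-closed family induces a Galois connection is classical [Cousot and Cousot 1979]. Rinetzky and Shoham [2016] relate PDR to an abstract trace semantics. Kori et al. [2022, 2023] generalize PDR to complete lattices and adjunctions. These works concern PDR and its generalizations, while our bound concerns Λ-PDR.

***Counting arguments.*** Viewing inference as the elimination of refuted candidates goes back to Houdini [Flanagan and Leino 2001]. Showing that no term covers two of a chosen set of pairs, because a crossed pair is forbidden, is the fooling-set method of communication complexity [Kushilevitz and Nisan 1997]. In that language, the refuting transitions charged to $b_j$ form a fooling set for $T_j$.

## 8 Conclusion

Treating states and clauses as sets of literals reduces the analysis of propositional Λ-PDR to two observations. The weakest clause that excludes two given states yields the monotone hull, and with it the characterization as abstract interpretation. Lemmas lost in different frames require different terms of the monotonized transition relations, which yields the convergence bound. Since each lost lemma involves only one cube of backward reachable states, the resulting bound is additive.
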